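# Limit Theory for the $L_1$ Error of Look-Ahead Estimators without Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized look-ahead density estimator is known to be asymptotically normal in $L_2$ under $V$-uniform ergodicity and a second moment condition. We find the asymptotic law of its $L_1$ error, centered at the stationary mean and scaled by $\sqrt n$, with no condition on the conditional density. The chain must be ergodic in total variation and must estimate the probability of each event at rate $\sqrt n$. The latter requirement is necessary. The asymptotic law is that of a renormalized Gaussian norm plus a normal term, which can depend on $n$ and comes from the points of infinite variance. For every ergodic chain and densities in $L_p$, $1\le p\le2$, we also give a necessary and sufficient condition for asymptotic normality in $L_p$.

## 1 Introduction

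A density with no closed form can often be written as an average of known conditional densities over the stationary law of a Markov chain. Replacing that law by a simulated path yields the look-ahead estimator of Henderson and Glynn (2001) and its generalization by Braun, Li and Stachurski (2011), henceforth BLS. (Gelfand and Smith (1990) use the same device for Gibbs sampling.)

The theory in BLS has two parts. Consistency in $L_1$ needs only ergodicity. Their main theorem, asymptotic normality in $L_2$, needs $V$-uniform ergodicity and a second moment bound on the conditional density. They regard $L_1$ as the natural norm for densities, but obtain no distribution theory in it.

General limit theorems close part of this gap. Dedecker and Merlevède (2003) give sufficient conditions for asymptotic normality in Hilbert space, Dédé (2009) in $L_1$, and Cuny (2017) in $L_p$. Chen (1999) treats real and vector valued functions of Harris chains by regeneration. Brown, Rosenthal and Zhou (2026) show that, for integrable real functions, $\sqrt n$-consistency is equivalent to asymptotic normality. These central limit theorems concern errors of order $n^{-1/2}$. When the conditional density has a singularity or the target has heavy tails, the look-ahead error can be of larger order.

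For chains that are ergodic in total variation, this paper:

1. characterizes asymptotic normality of the estimator in $L_p$, for $1\le p\le 2$ and densities in $L_p$, with no assumption on the rate of mixing;
2. finds the asymptotic law of the centered $L_1$ error for *every* conditional density, whether or not the estimator is $\sqrt n$-consistent, provided that the chain estimates probabilities of events at rate $\sqrt n$; and
3. shows that this proviso is necessary.

The first item contains the theorem of BLS, and is a function space counterpart of the result of Brown, Rosenthal and Zhou. The second is the main result. Its closest antecedent is del Barrio, Giné and Matrán (1999), where a renormalized Gaussian norm arises as the limit of the centered $L_1$ error of an empirical distribution function. In that problem every pointwise variance is finite. Here the pointwise variance can be infinite everywhere. To our knowledge, the treatment of such points is new even for IID samples.

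These cases arise in standard models. For example, we show that the look-ahead estimator of the volatility density in a Gaussian GARCH(1,1) model with finite variance is not $\sqrt n$-consistent in $L_1$. Its centered $L_1$ error nevertheless obeys our limit theorem.

## 2 Definitions

Let $(\mathbb Y,\mathcal Y,\mu)$ be a $\sigma$-finite measure space and $(\mathbb X,\mathcal X)$ a measurable space. Both $\sigma$-algebras are countably generated. (For $\mathcal X$ this is the usual harmless reduction; see Orey, 1971, chapter 1.) We write $\|\cdot\|_p$ for the norm of $L_p:=L_p(\mu)$, put $\langle g,h\rangle:=\int gh\,d\mu$, and set $\operatorname{sgn}0:=0$. The symbol $\Rightarrow$ denotes convergence in distribution.

A stochastic kernel $P$ on $\mathbb X$ is *ergodic* if it has a stationary distribution $\phi$ and $P^t(x,\cdot)\to\phi$ in total variation for every $x$. It is *$V$-uniformly ergodic* if, in addition, for some $V\ge1$ with $\int V d\phi<\infty$ and constants $L<\infty$, $\theta<1$,

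$$\int V\,d|P^t(x,\cdot)-\phi|\le L\theta^tV(x)\qquad(x\in\mathbb X,\ t\ge1).$$

Let $(X_t)_{t\ge0}$ be a chain with kernel $P$. We call $P$ *$\sqrt n$-ergodic* if it is ergodic and

$$\frac1n\sum_{t=1}^n\mathbb 1_A(X_t)-\phi(A)=O_P(n^{-1/2})\quad\text{for each }A\in\mathcal X.\tag{1}$$

No uniformity in $A$ is required. This is a form of the classical ergodicity of degree two (Cogburn, 1972; Chen, 1999). Summing covariances shows that (1) holds whenever

$$\sum_{t\ge1}\int\|P^t(x,\cdot)-\phi\|_{TV}\,\phi(dx)<\infty.$$

It therefore covers every $V$-uniformly ergodic kernel, and also kernels whose mixing rate is polynomial and summable.

## 3 Methodology

Let $q\colon\mathbb Y\times\mathbb X\to[0,\infty)$ be measurable, with $q(\cdot|x)$ a $\mu$-density for each $x$. The target density and the generalized look-ahead estimator are

$$\psi(y)=\int q(y|x)\,\phi(dx),\qquad \psi_n(y)=\frac1n\sum_{t=1}^nq(y|X_t).$$

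The law of $X_0$ is arbitrary. We study the scaled error

$$G_n:=\sqrt n(\psi_n-\psi).$$

BLS (theorem 4.2) prove that $G_n$ has a Gaussian limit in $L_2$ if $P$ is $V$-uniformly ergodic and

$$\|q(\cdot|x)\|_2^2\le V(x)\quad\text{for all }x.\tag{2}$$

### 3.1 Examples

Consider first the GARCH volatility process

$$X_{t+1}=\alpha_0+\beta X_t+\alpha_1X_t\varepsilon_t^2,$$

with IID standard normal shocks, positive parameters and $\alpha_1+\beta<1$. This chain is $V$-uniformly ergodic (BLS, section 5). To compute its stationary density, one takes $q$ to be the transition density

$$q(y|x)=\frac{\exp\{-(y-\alpha_0-\beta x)/(2\alpha_1x)\}}{\{2\pi\alpha_1x(y-\alpha_0-\beta x)\}^{1/2}}\,\mathbb 1\{y>\alpha_0+\beta x\}.\tag{3}$$

This function is not square integrable in $y$ for any $x$. Hence (2) fails, and $\psi_n$ is not an element of $L_2$.

Our second example allows an explicit calculation. Let $\mathbb X=\mathbb Y$ consist of two circles of unit length, and let $(X_t)$ be IID and uniform. Fix $\gamma_1,\gamma_2\in(1,2)$. For $x$ on circle $i$, let $q(\cdot|x)$ be supported on that circle, with

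$$q(y|x)=(1-1/\gamma_i)\,w^{-1/\gamma_i},\qquad w=(y-x)\bmod 1\in(0,1).\tag{4}$$

Here $\psi_n(y)$ has infinite variance at every $y$.

## 4 Results

We start with pointwise behavior. The dichotomy in the next lemma is due to Brown, Rosenthal and Zhou (2026), extending Chen (1999). We derive it in the appendix because later proofs need a particular representation of $\sigma$.

**Lemma 4.1.** *If $P$ is ergodic, then there is a measurable $\sigma\colon\mathbb Y\to[0,\infty]$, not depending on the law of $X_0$, with the following properties outside a $\mu$-null set.*

1. *On $\mathbb Y_0:=\{\sigma<\infty\}$, the finite dimensional distributions of $G_n$ converge to those of a jointly measurable centered Gaussian process $G$ with $\mathbf E\,G(y)^2=\sigma(y)^2$.*
2. *At each point of $\mathbb Y_\infty:=\{\sigma=\infty\}$, the sequence $G_n(y)$ is not tight.*

We call the points of $\mathbb Y_0$ *regular* and those of $\mathbb Y_\infty$ *singular*. The function $\sigma$ decides whether a functional central limit theorem holds.

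**Theorem 4.1.** *Let $P$ be ergodic and let $1\le p\le2$. Suppose that $\psi$ and every $q(\cdot|x)$ belong to $L_p$, as is automatic for $p=1$. The following statements are equivalent:*

1. *$\|\psi_n-\psi\|_p=O_P(n^{-1/2})$.*
2. *$G_n$ converges in distribution in $L_p$ to a centered Gaussian.*
3. *$\int\sigma^p\,d\mu<\infty$.*

*When they hold, the limit is $G$.*

To recover the theorem of BLS, observe that their assumptions and the Cauchy–Schwarz inequality give

$$\Big\|\int q(\cdot|x')P^t(x,dx')-\psi\Big\|_2\le\int V^{1/2}\,d|P^t(x,\cdot)-\phi|\le\{2L\theta^tV(x)\}^{1/2}.$$

Summing covariances yields $\mathbf E\|\psi_n-\psi\|_2^2=O(1/n)$ for the stationary chain, so statement 1 holds with $p=2$.

We now drop all conditions on $q$. The following lemma supplies one more family of Gaussian variables, and a test for singular points.

**Lemma 4.2.** *Let $P$ be $\sqrt n$-ergodic.*

1. *The process $G$ extends to a centered Gaussian family $\{G(y),\,G[e]: y\in\mathbb Y_0,\ e\in L_\infty\}$, which is the finite dimensional limit of $\{G_n(y),\,\langle G_n,e\rangle\}$.*
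2. *Almost every $y$ with $\int q(y|x)^2\phi(dx)=\infty$ is singular.*

With $\mathbf E_\phi$ denoting expectation for the stationary chain, define the mean error and the mean sign by

$$r_n:=\mathbf E_\phi\|\psi_n-\psi\|_1,\qquad e_n(y):=\mathbb 1_{\mathbb Y_\infty}(y)\,\mathbf E_\phi\operatorname{sgn}\{\psi_n(y)-\psi(y)\}.$$

Both are determined by the one-dimensional laws of the variables $\psi_n(y)$. Next, choose sets $B_j\uparrow\mathbb Y_0$ of finite measure, on each of which $\sigma$ is bounded. For $h\in L_1$, define the *renormalized norm*

$$\Lambda(h):=\lim_{j\to\infty}\int_{B_j}\Big\{|G(y)+h(y)|-\sqrt{2/\pi}\,\sigma(y)\Big\}\,\mu(dy).\tag{5}$$

The two terms in braces need not be separately integrable over $\mathbb Y_0$.

**Theorem 4.2.** *Let $P$ be $\sqrt n$-ergodic and let $q$ be arbitrary. Then the limit (5) exists in mean square and does not depend on $(B_j)$. Moreover:*

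1. *For almost every singular $y$, $|G_n(y)|\to\infty$ in probability. For every $h\in L_1$,*
$$\int_{\mathbb Y_\infty}h\operatorname{sgn}G_n\,d\mu-\langle h,e_n\rangle\to0\quad\text{in probability}.$$
2. *$\sqrt n\,r_n\to\sqrt{2/\pi}\int\sigma\,d\mu$ in $[0,\infty]$.*
3. *For all $h_1,\dots,h_d\in L_1$, the laws of the vectors*
$$\big(\|G_n+h_i\|_1-\sqrt n\,r_n\big)_{i\le d}\qquad\text{and}\qquad\big(\Lambda(h_i)+G[e_n]+\langle h_i,e_n\rangle\big)_{i\le d}$$
*form tight sequences, and the Prokhorov distance between them tends to zero.*

*In particular, if $e_n\to e$ almost everywhere, then*

$$\sqrt n\,\big(\|\psi_n-\psi\|_1-r_n\big)\Rightarrow\Lambda(0)+G[e].\tag{6}$$

The theorem covers three regimes. If $\sigma\in L_1$, part 3 says that $\|G_n+h\|_1\Rightarrow\|G+h\|_1$, in agreement with theorem 4.1. If $\sigma$ is finite almost everywhere but not integrable, then $G_n$ has no limit in $L_1$, yet (6) holds with $e=0$. If almost every point is singular, then $\Lambda=0$ and the approximating law is normal, possibly degenerate, although $\psi_n(y)$ is $\sqrt n$-consistent almost nowhere.

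Parts 2 and 3 also show that, when $\sigma\notin L_1$,

$$\|\psi_n-\psi\|_1/r_n\to1\quad\text{in probability}.$$

Thus, for a $\sqrt n$-ergodic chain, either the estimator is asymptotically normal in $L_1$ or its error is deterministic to first order.

Finally, the assumption on $P$ cannot be weakened among ergodic kernels.

**Theorem 4.3.** *Let $P$ be ergodic. If $\|\psi_n-\psi\|_1-r_n=O_P(n^{-1/2})$ for every $q$ on the two point space $\mathbb Y=\{0,1\}$ with counting measure, then $P$ is $\sqrt n$-ergodic.*

## 5 Discussion

Return to the GARCH density (3), where $\phi$ has density $\psi$. Put $x_y=(y-\alpha_0)/\beta$. For $x$ slightly below $x_y$ we have $q(y|x)^2\ge c_y/(x_y-x)$ with $c_y>0$. Hence $\int q(y|x)^2\psi(x)\,dx=\infty$ whenever $x_y$ is a Lebesgue point of $\psi$ with $\psi(x_y)>0$. By lemma 4.2, the singular set has positive measure, and by theorem 4.1 the estimator is not $\sqrt n$-consistent in $L_1$. Theorem 4.2 applies, and gives $\sqrt n\,r_n\to\infty$ together with the asymptotic law of $\sqrt n(\|\psi_n-\psi\|_1-r_n)$.

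In example (4), fix $y$ on circle $i$. The nonnegative variable $q(y|X_1)$ has tail asymptotic to a multiple of $t^{-\gamma_i}$. Therefore $n^{1-1/\gamma_i}\{\psi_n(y)-\psi(y)\}$ converges to a centered $\gamma_i$-stable law with no negative jumps. That law gives mass $1-1/\gamma_i$ to $(0,\infty)$ (Bertoin, 1996, chapter VIII), so $e_n\to1-2/\gamma_i$ on circle $i$. All points are singular and the two circles are equally likely. Thus (6) becomes

$$\sqrt n\,\big(\|\psi_n-\psi\|_1-r_n\big)\Rightarrow N\big(0,(1/\gamma_1-1/\gamma_2)^2\big).$$

The pointwise errors have stable limits, while the global error has a normal one.

There is a parallel with kernel density estimation. For IID data on the line, Giné, Mason and Zaitsev (2003) prove that the centered $L_1$ error of a kernel estimator is asymptotically normal at rate $\sqrt n$, under conditions on the kernel and bandwidth alone. There, the shrinking bandwidth makes errors at distinct points nearly independent. The look-ahead estimator has no bandwidth, and $\mathbb Y$ has no geometry. Our proof obtains the required decorrelation from infinite variance itself. Since densities integrate to one, the cross moment at almost every pair of points is finite, and at singular points it is negligible relative to the two variances.

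## 6 Technical Appendix

Put $T(x):=q(\cdot|x)-\psi$ and $S_n:=\sum_{t=1}^nT(X_t)$. Then $G_n=S_n/\sqrt n$ and $\|T(x)\|_1\le2$. All $L_1$-valued random variables are given jointly measurable versions. By Fubini's theorem, identities between them hold almost surely at almost every $y$. We discard the exceptional $y$ without further comment.

The initial law affects neither tightness nor limit laws of the statistics considered here. Indeed, the first $s$ summands are negligible after division by $\sqrt n$. The law of $(X_t)_{t\ge s}$ is arbitrarily close in total variation to the stationary law when $s$ is large.

We use two classical inequalities.

*Efron–Stein* (see Steele, 1986). Let $F$ be a square integrable function of finitely many independent random elements. If $F^{(i)}$ is obtained by replacing the $i$-th with an independent copy, then

$$\operatorname{Var}F\le\tfrac12\sum_i\mathbf E(F-F^{(i)})^2.\tag{7}$$

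For two independent elements $U,U'$, this reads $\operatorname{Var}F\le\mathbf E\operatorname{Var}(F|U)+\mathbf E\operatorname{Var}(F|U')$. Bounding the variance of an $L_1$ error in this way is standard; see Devroye and Lugosi (2001).

*Esseen* (1968). For a random vector $U$ in $\mathbb R^d$, let $Q(U):=\sup_v\mathbf P\{U\in v+[0,1]^d\}$. For each $\epsilon>0$,

$$Q(U)\le c(d,\epsilon)\int_{|t|\le\epsilon}|\mathbf E\exp(\mathrm i\,t\cdot U)|\,dt.\tag{8}$$

Adding an independent vector to $U$ does not increase $Q$.

We next recall the splitting construction of Athreya, Ney and Nummelin, in the form given by Asmussen (2003, section VII.3). An ergodic kernel is positive Harris recurrent. There are a set $C$ with $\phi(C)>0$, an integer $m\ge1$, a number $\delta>0$ and a probability $\nu$ such that $P^m(x,\cdot)\ge\delta\nu$ for $x\in C$ (Meyn and Tweedie, 2009, theorem 5.2.2).

Make an *attempt* at the first visit to $C$. After an attempt at time $t$, make the next at the first visit to $C$ at or after $t+m$. An attempt at $t$ succeeds with probability $\delta$ given the past. On success, $X_{t+m}$ has law $\nu$ and is independent of the history up to $t$.

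Let $\rho_1<\rho_2<\cdots$ be the times $t+m$ for successful attempts. Call $[\rho_j,\rho_{j+1})$ the $j$-th cycle, and let $\ell_j$ be its length. The construction has the following standard properties.

- The $\rho_j$ are stopping times for a filtration in which the chain is Markov. The process from $\rho_j$ onward starts from $\nu$ and is independent of $(\rho_1,\dots,\rho_j)$.
- The pieces $(X_{\rho_j},\dots,X_{\rho_{j+1}-m})$ are IID and independent of $\rho_1$. Given these pieces, the intervening stretches of length $m-1$ are independent, each with a law determined by its two neighboring states.
- The mean $\bar\ell:=\mathbf E\ell_1$ is finite, and for $g\ge0$,
$$\mathbf E\sum_{\rho_1\le t<\rho_2}g(X_t)=\bar\ell\int g\,d\phi.\tag{9}$$

Let $Z_j$ be the sum of $T(X_t)$ over cycle $j$. The sum over an intervening stretch takes values in the Polish space $L_1$. It can therefore be represented as a function of its neighboring states and an independent uniform variable (Kallenberg, 2002, lemma 3.22 and theorem 6.10). Attach this variable to the preceding piece. We obtain IID elements $\xi_j$ such that $\ell_j$ is a function of $\xi_j$ and

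$$Z_j=f(\xi_j,\xi_{j+1})$$

for a measurable $f$. By (9), $\mathbf EZ_j=0$. Define

$$a(\xi):=\mathbf Ef(\xi,\xi_2),\qquad D_j:=Z_j-a(\xi_j)+a(\xi_{j+1}),$$

and put $W_k:=\sum_{j\le k}Z_j$ and $M_k:=\sum_{j\le k}D_j$. The $D_j$ are stationary and one-dependent, and $\mathbf E[D_j|\xi_1,\dots,\xi_j]=0$. Moreover,

$$W_k=M_k+a(\xi_1)-a(\xi_{k+1}).\tag{10}$$

Only the last $m-1$ terms of $Z_j$ depend on $\xi_{j+1}$, so $\|Z_j-a(\xi_j)\|_1\le4m$. Hence

$$\|Z_j\|_1,\ \|a(\xi_j)\|_1\le2\ell_j,\qquad\|D_j-Z_{j+1}\|_1\le8m.\tag{11}$$

Let $K_n+1$ be the index of the cycle containing $n$, with $K_n=0$ if $n<\rho_1$. Put $k_n:=\lfloor n/\bar\ell\rfloor$. Then $K_n/k_n\to1$ almost surely.

**Lemma 6.1.** *Let $|z|_*$ denote either $|z(y)|$ or $\|z\mathbb 1_B\|_p$, and suppose that $|T(x)|_*<\infty$ for all $x$.*

1. *If $|S_n|_*=O_P(\sqrt n)$, then $|W_k|_*=O_P(\sqrt k)$.*
2. *If $|a(\xi_1)-a(\xi_2)|_*<\infty$ almost surely, then $|S_n-M_{K_n}|_*=O_P(1)$.*

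*Proof.* For part 1, take $n=\lceil2\bar\ell k\rceil$. With probability tending to one, $\rho_{k+1}\le n$, and then

$$W_k=\sum_{t=\rho_1}^nT(X_t)-\sum_{t=\rho_{k+1}}^nT(X_t).$$

Given its starting time, each sum is distributed as a sum of at most $n$ terms along a chain started from $\nu$. Both are therefore $O_P(\sqrt n)$.

For part 2, Fubini's theorem gives a fixed $a_0$ with $|a(\xi_1)-a_0|_*<\infty$ almost surely. By (10), on $\{\rho_1\le n\}$ and with $j=K_n+1$,

$$S_n-M_{K_n}=\sum_{1\le t<\rho_1}T(X_t)+\{a(\xi_1)-a_0\}-\{a(\xi_j)-a_0\}+\sum_{t=\rho_j}^nT(X_t).$$

The first two terms do not depend on $n$. Let $\eta_j$ be either $|a(\xi_j)-a_0|_*$ or the sum of $|T(X_t)|_*$ over cycle $j$. Decomposing according to the start of the current cycle gives

$$\mathbf P\{\rho_1\le n,\ \eta_{K_n+1}>c\}\le\sum_{t\le n}\mathbf P\{\eta_1>c,\ \ell_1>n-t\}\le\mathbf E[\ell_1\mathbb 1\{\eta_1>c\}].$$

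The right side is free of $n$ and vanishes as $c\to\infty$. $\square$

We now construct $\sigma$ and $G$. Put

$$\sigma(y)^2:=\mathbf ED_1(y)^2/\bar\ell.$$

Let $(u_i)$ be an orthonormal basis for the square integrable real functions of $D_1$, and let $(N_i)$ be IID standard normal. For $y\in\mathbb Y_0$ and $e\in L_\infty$, set

$$G(y):=\bar\ell^{-1/2}\sum_iN_i\,\mathbf E[u_iD_1(y)],\qquad G[e]:=\bar\ell^{-1/2}\sum_iN_i\,\mathbf E[u_i\langle D_1,e\rangle].$$

The second definition is used only when $\mathbf E\|D_1\|_1^2<\infty$.

**Lemma 6.2.** *Let $1\le p\le2$ and $\int_B\sigma^pd\mu<\infty$. Then $D_1\mathbb 1_B\in L_p$ almost surely, and $n^{-1/2}M_{k_n}\mathbb 1_B\Rightarrow G\mathbb 1_B$ in $L_p$. The convergence is joint with that of the values at finitely many regular points. If $\mathbf E\|D_1\|_1^2<\infty$, it is also joint with $n^{-1/2}\langle M_{k_n},e\rangle\Rightarrow G[e]$ for finitely many $e\in L_\infty$. The same statements hold with $K_n$ in place of $k_n$.*

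*Proof.* Let $H$ be the $L_2$ space of the measure $\sigma^{p-2}d\mu$ on $B\cap\{0<\sigma<\infty\}$. Hölder's inequality gives

$$\|z\|_p\le\Big(\int_B\sigma^pd\mu\Big)^{(2-p)/(2p)}\|z\|_H.$$

Also $D_1$ vanishes almost everywhere on $\{\sigma=0\}$, and $\mathbf E\|D_1\mathbb 1_B\|_H^2=\bar\ell\int_B\sigma^pd\mu$. Append the scalar coordinates to $H$. It then suffices to treat stationary, one-dependent, square integrable martingale differences in a separable Hilbert space.

Finite dimensional projections obey the central limit theorem for one-dependent sequences. For an orthogonal projection $\Pi$, orthogonality of the differences gives

$$\mathbf E\|(I-\Pi)M_k\|_H^2/k=\mathbf E\|(I-\Pi)D_1\|_H^2.$$

This vanishes as the finite rank projections $\Pi$ increase to the identity, which proves convergence at $k_n$. The limit has the covariance of $G$ by construction.

Finally, by Doob's inequality, the second moment of $\max_{|k-k_n|\le\epsilon n}\|M_k-M_{k_n}\|_H$ is at most a constant times $\epsilon n$. Since $\epsilon$ is arbitrary, we may replace $k_n$ by $K_n$. $\square$

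For singular points we use conditional independence. The sum $M_k$ depends on $\xi_1,\dots,\xi_{k+1}$. Let $M_k^{(i)}$ result from replacing $\xi_i$ by an independent copy, and put

$$\Delta_i:=M_k-M_k^{(i)}.$$

The interior variables $\Delta_2,\dots,\Delta_k$ have a common law that does not depend on $k$. Let $\Delta$ have this law. The laws of the two end variables also do not depend on $k$. For interior $i$, the martingale property gives $\mathbf E[\Delta_i|\xi_{i-1},\xi_i]=D_{i-1}$. Consequently,

$$\mathbf E\Delta(y)^2=\infty\quad\text{for }y\in\mathbb Y_\infty.\tag{12}$$

Let $I$ be either the even or the odd indices in $\{1,\dots,k+1\}$, and let $\mathcal G$ be generated by the $\xi_i$ with $i\notin I$. For $i\in I$, let $Y_i$ be the sum of those of $D_{i-1},D_i$ that occur in $M_k$. Then $M_k=\sum_{i\in I}Y_i$, and the $Y_i$ are independent given $\mathcal G$. Also $\Delta_i=Y_i-Y_i'$, where $Y_i'$ is a conditionally independent copy of $Y_i$.

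Split the interior indices of $I$ into a first half $J_1$ and a second half $J_2$. Write $Q_{\mathcal G}$ for $Q$ computed conditionally on $\mathcal G$.

**Lemma 6.3.** *Let $J$ be $J_1$ or $J_2$. If $y$ is singular, then*

$$Q_{\mathcal G}\Big(\sum_{i\in J}Y_i(y)\Big)=o_P(k^{-1/2}),\tag{13}$$

*and $|M_k(y)|/\sqrt k\to\infty$ in probability. If $y,y'$ are singular and $\mathbf E|\Delta(y)\Delta(y')|<\infty$, then*

$$Q_{\mathcal G}\Big(\sum_{i\in J}\big(Y_i(y),Y_i(y')\big)\Big)=o_P(k^{-1}).\tag{14}$$

*Proof.* Let $d=1$ or $2$, and regard $Y_i$, $\Delta_i$ and $\Delta$ as the vectors of their values at the given points. Put

$$\Sigma_R:=\mathbf E[\Delta\Delta^\top\mathbb 1\{|\Delta|\le R\}].$$

By (12), the diagonal entries tend to infinity with $R$. When $d=2$, the off-diagonal entry stays bounded. Hence $\det\Sigma_R\to\infty$. Fix $R_0$ with $\det\Sigma_{R_0}>0$, and let $R\ge R_0$.

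Let $\chi_i$ be the conditional characteristic function of $Y_i$. Since $1-\cos u\ge u^2/3$ for $|u|\le1$, we have, for $|t|\le1/R$,

$$1-|\chi_i(t)|^2=\mathbf E[1-\cos(t\cdot\Delta_i)\,|\,\mathcal G]\ge\tfrac13\,t^\top\Sigma_{i,R}\,t,$$

where $\Sigma_{i,R}:=\mathbf E[\Delta_i\Delta_i^\top\mathbb 1\{|\Delta_i|\le R\}\,|\,\mathcal G]$. This matrix is a fixed bounded function of $(\xi_{i-1},\xi_{i+1})$. Its average over $J$ therefore tends to $\Sigma_R$ in probability.

Using $|\chi|\le\exp\{-(1-|\chi|^2)/2\}$, we conclude that, with probability tending to one,

$$\prod_{i\in J}|\chi_i(t)|\le\exp\{-|J|\,t^\top\Sigma_R\,t/12\}\quad\text{for all }|t|\le1/R.$$

The same holds with $R_0$ in place of $R$. Apply (8) with $\epsilon=1/R_0$, using the first bound on $|t|\le1/R$ and the second on the rest of the ball. With probability tending to one,

$$Q_{\mathcal G}\Big(\sum_{i\in J}Y_i\Big)\le c\,|J|^{-d/2}(\det\Sigma_R)^{-1/2}+c\,e^{-c_R|J|},$$

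where $c$ does not depend on $R$ and $c_R>0$. Since $R$ is arbitrary and $|J|\sim k/4$, (13) and (14) follow.

For each $b>0$, (13) gives

$$\mathbf P\{|M_k(y)|\le b\sqrt k\,|\,\mathcal G\}\le(2b\sqrt k+1)\,o_P(k^{-1/2}).$$

Bounded convergence proves the remaining claim. $\square$

*Proof of lemma 4.1.* Part 1 follows from lemma 6.2 and part 2 of lemma 6.1. If $y$ is singular, lemma 6.3 and (10) give $|W_k(y)|/\sqrt k\to\infty$ in probability. By part 1 of lemma 6.1, $G_n(y)$ cannot be tight. $\square$

*Proof of lemma 4.2.* We first show that

$$\mathbf E\ell_1^2<\infty.\tag{15}$$

The cycles do not depend on $q$, so we may temporarily take $\mathbb Y=\{0,1\}$ and $q(1|x)=\mathbb 1_C(x)$. By (1) and lemma 4.1, $D_1(1)$ is square integrable. By (11), so is $Z_1(1)$.

Now $Z_1(1)$ is the number of visits to $C$ in a cycle, minus $\phi(C)\ell_1$. The number of visits is at most $m$ times the number of attempts, which is geometric. Since $\phi(C)>0$, (15) follows.

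Return to the given $q$. By (11) and (15), $\mathbf E\|D_1\|_1^2<\infty$. Lemmas 6.1 and 6.2 now give part 1.

For part 2, let $y$ be regular. Since $q\ge0$,

$$a(\xi_1)(y)-a(\xi_2)(y)=Z_1(y)-D_1(y)\ge-\psi(y)\ell_1-D_1(y).$$

The left side has a symmetric law, and the right side is square integrable. Hence the left side is square integrable, and so is $Z_1(y)$. By (9),

$$\bar\ell\int q(y|x)^2\phi(dx)\le\mathbf E\Big(\sum_{\rho_1\le t<\rho_2}q(y|X_t)\Big)^2=\mathbf E\{Z_1(y)+\psi(y)\ell_1\}^2<\infty.\qquad\square$$

### 6.1 Proof of theorem 4.1

Suppose that $\int_B\sigma^pd\mu<\infty$. Both $D_1\mathbb 1_B$ and $Z_1$ lie in $L_p$ almost surely, and hence so does $\{a(\xi_1)-a(\xi_2)\}\mathbb 1_B$. Lemmas 6.1 and 6.2 yield

$$G_n\mathbb 1_B\Rightarrow G\mathbb 1_B\quad\text{in }L_p.\tag{16}$$

Taking $B=\mathbb Y$ shows that statement 3 implies statement 2. Clearly statement 2 implies statement 1.

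Assume statement 1. By lemma 6.1, $\|W_k\|_p=O_P(\sqrt k)$. Suppose that $\mathbb Y_\infty$ contains a set $B$ with $0<\mu(B)<\infty$. For each $b$, lemma 6.3, (10) and Fubini's theorem give

$$\mathbf E\,\mu\{y\in B:|W_k(y)|\le b\sqrt k\}\to0.$$

Thus $\|W_k\|_p/\sqrt k\ge b\{\mu(B)/2\}^{1/p}$ with probability tending to one. As $b$ is arbitrary, this is a contradiction. Hence $\mu(\mathbb Y_\infty)=0$.

Put $\Theta_j:=\int_{B_j}|G|^pd\mu$ and $c_s:=\mathbf E|N_1|^s$. By Fubini's theorem and Minkowski's inequality,

$$\mathbf E\Theta_j=c_p\int_{B_j}\sigma^pd\mu,\qquad\mathbf E\Theta_j^2\le c_{2p}\Big(\int_{B_j}\sigma^pd\mu\Big)^2.$$

When $\mathbf E\Theta_j>0$, the Paley–Zygmund inequality gives

$$\mathbf P\{\Theta_j>\mathbf E\Theta_j/2\}\ge\eta:=c_p^2/(4c_{2p}).$$

Choose $b$ with $\sup_n\mathbf P\{\|G_n\|_p^p>b\}<\eta$. By (16), $\mathbf P\{\Theta_j>b\}<\eta$, so $\mathbf E\Theta_j\le2b$ for all $j$. Monotone convergence gives statement 3. $\square$

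### 6.2 Proof of theorem 4.2

Throughout this section, (15) holds and $\|\cdot\|$ is the $L_1$ norm. In particular, $\|D_1\|$ and all $\|\Delta_i\|$ are square integrable. Define

$$s_k:=\mathbb 1_{\mathbb Y_\infty}\operatorname{sgn}M_k,\qquad\bar e_k:=\mathbf Es_k.$$

The central step is to show that the random signs average out on the singular set.

**Lemma 6.4.** *For every $z\in L_1$, we have $\mathbf E\langle z,s_k-\bar e_k\rangle^2\to0$.*

*Proof.* For each of the three possible laws of $\Delta_i$,

$$\iint\mathbf E|\Delta_i(y)\Delta_i(y')|\,\mu(dy)\mu(dy')=\mathbf E\|\Delta_i\|^2<\infty.$$

Also $\int\mathbf E|\Delta_i(y)|\,\mu(dy)<\infty$. Thus almost every pair of singular points $(y,y')$ satisfies

$$\sup_{i,k}\mathbf E\big[(1+|\Delta_i(y)|)(1+|\Delta_i(y')|)\big]<\infty.\tag{17}$$

Fix such a pair and one of the two parity classes $I$. We claim that

$$\operatorname{Cov}\big(s_k(y),s_k(y')\,|\,\mathcal G\big)\to0\quad\text{in probability}.\tag{18}$$

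To prove this, replace the variables $Y_i(y')$ by $Y_i'(y')$ one at a time, as in Lindeberg's method. With all sums over $I$, put

$$U_i:=\sum_{j\ne i}Y_j(y),\qquad V_i:=\sum_{j<i}Y_j(y')+\sum_{j>i}Y_j'(y').$$

Given $\mathcal G$, the pair $(U_i,V_i)$ is independent of $(Y_i,Y_i')$. Telescoping, and then using the exchangeability of $Y_i$ and $Y_i'$, shows that the covariance in (18) equals

$$\frac12\sum_{i\in I}\mathbf E\Big[\big\{\operatorname{sgn}(U_i+Y_i(y))-\operatorname{sgn}(U_i+Y_i'(y))\big\}\big\{\operatorname{sgn}(V_i+Y_i(y'))-\operatorname{sgn}(V_i+Y_i'(y'))\big\}\,\Big|\,\mathcal G\Big].$$

The product has absolute value at most 4. It vanishes unless $(U_i,V_i)$ lies in a closed rectangle, determined by $(Y_i,Y_i')$, with sides $|\Delta_i(y)|$ and $|\Delta_i(y')|$. Covering this rectangle by unit squares bounds the absolute covariance by

$$2\max_{i\in I}Q_{\mathcal G}\big((U_i,V_i)\big)\sum_{i\in I}\mathbf E\big[(1+|\Delta_i(y)|)(1+|\Delta_i(y')|)\,\big|\,\mathcal G\big].\tag{19}$$

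By (17), the sum is $O_P(k)$. To bound the maximum, distinguish two cases.

If $i>\max J_1$, then $\sum_{j\in J_1}(Y_j(y),Y_j(y'))$ is a conditionally independent summand of $(U_i,V_i)$. Its concentration function is $o_P(1/k)$ by (14).

If $i\le\max J_1$, then $\sum_{j\in J_2}(Y_j(y),Y_j'(y'))$ is such a summand. Its two coordinates are conditionally independent, so its concentration function is $o_P(1/k)$ by (13).

Neither summand depends on $i$. The maximum in (19) is therefore $o_P(1/k)$, which proves (18).

The covariances in (18) are bounded by one. Dominated convergence gives

$$\mathbf E\operatorname{Var}(\langle z,s_k\rangle\,|\,\mathcal G)=\iint z(y)z(y')\,\mathbf E\operatorname{Cov}\big(s_k(y),s_k(y')\,|\,\mathcal G\big)\,\mu(dy)\mu(dy')\to0.$$

This holds for both parity classes. The two classes are independent, so the two-element form of (7) completes the proof. $\square$

It follows that the $L_1$ norm fluctuates like a linear functional on the singular set. Write $\Phi(z):=\|z\mathbb 1_{\mathbb Y_\infty}\|$.

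**Lemma 6.5.** $\operatorname{Var}\{\Phi(M_k)-\langle M_k,\bar e_k\rangle\}=o(k)$.

*Proof.* Consider the random function

$$F_k(z):=\Phi(M_k)-\Phi(M_k-z)-\langle z,\bar e_k\rangle\qquad(z\in L_1).$$

It is 2-Lipschitz and vanishes at zero. For real $u,v$,

$$\big||u+v|-|u|-v\operatorname{sgn}u\big|\le2|v|\,\mathbb 1\{|u|\le|v|\}.\tag{20}$$

Hence

$$|F_k(z)|\le|\langle z,s_k-\bar e_k\rangle|+2\int_{\mathbb Y_\infty}|z|\,\mathbb 1\{|M_k|\le|z|\}\,d\mu.$$

By lemmas 6.3 and 6.4, $F_k(z)\to0$ in probability for each fixed $z$. The Lipschitz bound makes this convergence uniform on each compact $\mathcal K\subset L_1$. Bounded convergence then gives $\mathbf E\sup_{\mathcal K}F_k^2\to0$.

For every $i$,

$$\mathbf EF_k(\Delta_i)^2\le\mathbf E\sup_{\mathcal K}F_k^2+4\,\mathbf E\big[\|\Delta_i\|^2\mathbb 1\{\Delta_i\notin\mathcal K\}\big].$$

Only three laws of $\Delta_i$ occur, and each is tight on $L_1$. The last term can therefore be made uniformly small, so $\max_i\mathbf EF_k(\Delta_i)^2\to0$. By (7), the variance in the lemma is at most $\frac12\sum_{i\le k+1}\mathbf EF_k(\Delta_i)^2=o(k)$. $\square$

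The next lemma transfers these conclusions to the estimator. Put $\Gamma_n:=M_{k_n}/\sqrt n$.

**Lemma 6.6.** *We have $\|G_n-\Gamma_n\|\to0$ in probability, and $G_n(y)-\Gamma_n(y)\to0$ in probability for almost every $y$. Moreover, $\sqrt n\,r_n-\mathbf E\|\Gamma_n\|\to0$.*

*Proof.* Let $|\cdot|_*$ be the $L_1$ norm or the absolute value at $y$. By (15) and the renewal central limit theorem, $K_n-k_n=O_P(\sqrt n)$.

Apply the IID strong law, in $L_1$ or in $\mathbb R$, separately to the even and odd $D_j$. It gives $|M_k|_*/k\to0$ almost surely. By stationarity, for each $b$,

$$\max_{|k-k_n|\le b\sqrt n}|M_k-M_{k_n}|_*=o_P(\sqrt n).$$

Together with part 2 of lemma 6.1, this proves the first two claims.

For the means, let $S_n^{[j]}:=\sum_{t=\rho_j}^{\rho_j+n-1}T(X_t)$. Since $\|S_n-S_n^{[1]}\|\le4\rho_1$, we have $\|S_n^{[1]}-M_{k_n}\|=o_P(\sqrt n)$. By (10) and (11),

$$\|S_n^{[1]}-M_{k_n}\|\le2|\ell_1+\dots+\ell_{k_n}-n|+2\ell_1+2\ell_{k_n+1}.$$

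The right side has second moment $O(n)$. Uniform integrability gives $\mathbf E\|S_n^{[1]}-M_{k_n}\|=o(\sqrt n)$.

Finally, (9) and the Markov property give

$$\bar\ell\,\mathbf E_\phi\|S_n\|=\mathbf E\sum_{\rho_1\le t<\rho_2}\Big\|\sum_{s=t+1}^{t+n}T(X_s)\Big\|.$$

Each inner sum is within $4\ell_1$ of $S_n^{[2]}$ in norm. The latter is independent of $\ell_1$ and has the law of $S_n^{[1]}$. Hence

$$\big|nr_n-\mathbf E\|S_n^{[1]}\|\big|\le4\,\mathbf E\ell_1^2/\bar\ell,$$

and the last claim follows. $\square$

We can now prove the assertions of the theorem.

*Part 1.* At almost every singular point, lemmas 6.3 and 6.6 show that $|G_n(y)|\to\infty$ in probability and that

$$\mathbf P\{\operatorname{sgn}G_n(y)\ne s_{k_n}(y)\}\to0.$$

This holds for every initial law, and the law of $M_k$ does not depend on the initial law. In particular,

$$e_n-\bar e_{k_n}\to0\quad\text{almost everywhere}.\tag{21}$$

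Part 1 follows from lemma 6.4 and dominated convergence.

*Part 2.* At regular points, $\mathbf E\Gamma_n(y)^2\le\sigma(y)^2$, so $\mathbf E|\Gamma_n(y)|\to\sqrt{2/\pi}\,\sigma(y)$. At singular points, $\mathbf E|\Gamma_n(y)|\to\infty$. Integrate over $y$, using dominated convergence if $\sigma\in L_1$ and Fatou's lemma otherwise. Then apply lemma 6.6.

*Existence of $\Lambda$.* For $B\in\mathcal Y$, put $v(B):=\mathbf E\|D_1\mathbb 1_B\|^2$. Each $\Delta_i$ is a signed sum of at most four copies of $D_1$. By (7),

$$\operatorname{Var}\|M_k\mathbb 1_B\|\le8(k+1)\,v(B).\tag{22}$$

If $\int_B\sigma\,d\mu<\infty$, lemma 6.2, convergence of the means and Fatou's lemma give

$$\operatorname{Var}\int_B|G|\,d\mu\le8v(B)/\bar\ell.$$

Also $v(\mathbb Y_0\setminus B_j)\to0$ by dominated convergence. Hence the integrals in (5) are Cauchy in mean square when $h=0$. The same bound, applied to set differences, shows that two choices of $(B_j)$ have the same limit. For general $h$, add the absolutely convergent integral $\int_{\mathbb Y_0}(|G+h|-|G|)\,d\mu$.

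*Part 3.* Since $L_1$ is separable, every subsequence has a further subsequence on which $e_n$ converges weak\* to some $e\in L_\infty$. It suffices to show that, along such a subsequence, both vectors in part 3 converge in distribution to

$$\big(\Lambda(h_i)+G[e]+\langle h_i,e\rangle\big)_{i\le d}.$$

Dominated convergence gives $\mathbf E\langle D_1,e_n-e\rangle^2\to0$. Thus $G[e_n]\to G[e]$ in mean square, which handles the second vector.

By (21), $\bar e_{k_n}\to e$ weak\* as well. Orthogonality of the martingale differences gives

$$\mathbf E\langle\Gamma_n,\bar e_{k_n}-e\rangle^2=(k_n/n)\,\mathbf E\langle D_1,\bar e_{k_n}-e\rangle^2\to0.\tag{23}$$

By lemma 6.6, we may replace each coordinate of the first vector by

$$\int\big(|\Gamma_n+h|-\mathbf E|\Gamma_n|\big)\,d\mu,\qquad h\in\{h_1,\dots,h_d\}.$$

Split this integral over $\mathbb Y_\infty$, $B_j$ and $\mathbb Y_0\setminus B_j$.

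On $\mathbb Y_\infty$, (20) and lemmas 6.3 and 6.4 yield

$$\Phi(\Gamma_n+h)-\Phi(\Gamma_n)=\langle h,e\rangle+o_P(1).$$

Lemma 6.5 and (23) yield

$$\Phi(\Gamma_n)-\mathbf E\Phi(\Gamma_n)=\langle\Gamma_n,e\rangle+o_P(1).$$

The singular set therefore contributes $\langle\Gamma_n,e\rangle+\langle h,e\rangle+o_P(1)$.

For fixed $j$, lemma 6.2 gives $(\Gamma_n\mathbb 1_{B_j},\langle\Gamma_n,e\rangle)\Rightarrow(G\mathbb 1_{B_j},G[e])$. The means on $B_j$ converge as in part 2. Thus the sum of the first two contributions converges in distribution, jointly in $h_1,\dots,h_d$, to

$$\int_{B_j}\big(|G+h|-\sqrt{2/\pi}\,\sigma\big)\,d\mu+G[e]+\langle h,e\rangle.$$

By (22), the contribution of $\mathbb Y_0\setminus B_j$ has root mean square at most

$$\|h\mathbb 1_{\mathbb Y_0\setminus B_j}\|+4\,v(\mathbb Y_0\setminus B_j)^{1/2},$$

uniformly in $n$. This tends to zero as $j\to\infty$. The approximation theorem for weak convergence (Billingsley, 1999, theorem 3.2) completes the proof of part 3.

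If $e_n\to e$ almost everywhere, then $e_n\to e$ weak\*. The argument then applies to the whole sequence and gives (6). $\square$

### 6.3 Proof of theorem 4.3

Fix $A\in\mathcal X$ and let $q(1|x)=\mathbb 1_A(x)$. We may take the chain to be stationary. Put

$$R_n:=\sum_{t=1}^n\{\mathbb 1_A(X_t)-\phi(A)\},\qquad b_n:=\mathbf E|R_n|.$$

Since $n\|\psi_n-\psi\|_1=2|R_n|$, the hypothesis says that

$$|R_n|-b_n=O_P(\sqrt n).\tag{24}$$

It remains to show that $b_n=O(\sqrt n)$. Suppose instead that $b_n/\sqrt n\to\infty$ along a subsequence. Along it, $|R_n|/b_n\to1$ in probability. These nonnegative variables have mean one, so they also converge in mean. Since $\mathbf ER_n=0$, the law of $R_n/b_n$ tends to the uniform law on $\{-1,1\}$.

By stationarity, the same is true of $(R_{2n}-R_n)/b_n$. These two ratios are asymptotically independent. Indeed, deleting the first $s$ terms of the second sum changes its ratio by at most $s/b_n$. After this deletion, the joint law is within

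$$\int\|P^s(x,\cdot)-\phi\|_{TV}\,\phi(dx)$$

of a product law, and this quantity vanishes as $s\to\infty$.

It follows that $|R_{2n}|/b_n$ converges to the uniform law on $\{0,2\}$. By (24), however, it differs from the deterministic number $b_{2n}/b_n$ by $o_P(1)$. This contradiction proves (1). $\square$
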